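# TAIL COMPARISON UNDER CONTRACTIONS AND A SAMPLE SIZE THRESHOLD FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

The Ledoux–Talagrand comparison theorem does not extend to tail probabilities at a fixed level: contracting the coordinates of a Rademacher average can raise such a probability from $2^{-n}$ to $1$. When the level is multiplied by $1+\eta$, $0<\eta\le1$, we show that the best constant has order $\log(2/\eta)$. This holds for Rademacher averages under contractions that are monotone on each half-line, and for Gaussian averages under all contractions. We also show that the sample size $n^4$ in Ledoux and Talagrand's approximation of a class by a pregaussian subclass can be lowered to order $n^2$ and no further. They had conjectured that $n$ suffices.

## 1. Introduction.

Let $(\varepsilon_i)$ be independent random signs and $(g_i)$ independent standard normal variables. The letter $K$ stands for a positive numerical constant whose value may vary. A *contraction* is a 1-Lipschitz map from $\mathbb R$ to $\mathbb R$ vanishing at $0$. It is *monotone on half-lines* if its restrictions to $(-\infty,0]$ and $[0,\infty)$ are both monotone. Monotone contractions, the absolute value and normalized truncated squares are examples.

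Given a finite class $\mathscr F$ of functions on a finite set, and contractions $\varphi_i$, put

$$R=\Big\|\sum_i\varepsilon_if(i)\Big\|_{\mathscr F},\qquad R_\varphi=\Big\|\sum_i\varepsilon_i\varphi_i(f(i))\Big\|_{\mathscr F},$$

where $\|a_f\|_{\mathscr F}=\sup_{f\in\mathscr F}|a_f|$. We write $R^g$, $R^g_\varphi$ when $(g_i)$ replaces $(\varepsilon_i)$.

Ledoux and Talagrand [8] compared $E\Phi(R_\varphi)$ with $E\Phi(R)$ for convex increasing $\Phi$. For classes of positive functions, their Proposition 4 gives $E\Phi(R_\varphi)\le E\Phi(R)$. In two basic cases convexity is not needed, and

$$\Pr\{R_\varphi>u\}\le2\Pr\{R>u\},\qquad u>0.\tag{1}$$

The first case is that of linear $\varphi_i$, where (1) is Kahane's contraction principle ([9], Theorem 4.4). The second is $\varphi_i(t)=|t|$, since the marriage argument in Proposition 1 of [8] uses only that $\Phi$ increases. It is thus natural to ask how much of (1) survives for other contractions. We look for the least $C$ such that

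$$\Pr\{R_\varphi>(1+\eta)u\}\le C\Pr\{R>u\}\tag{2}$$

in every dimension, for every class and every $u>0$.

The one-sided convex comparison in the proof of [9], Theorem 4.12, together with the inequalities of Markov and Kahane, gives $C\le K/\eta$ for $0<\eta\le1$. We know of no better bound in the literature. The recent tail comparison of Bednorz and Martynek [2], under weak domination, multiplies the level by a large constant. For Gaussian processes, Slepian's lemma [10] compares tails at the same level but requires equal variances. Cohen and Fogarty [4] conjectured that, above the median, domination of variances and increments would be enough. Fogarty [6] proved the comparison when the covariance matrices are ordered, and refuted the conjecture with a two-dimensional example. That example does not exclude a comparison up to a constant factor.

Section 2 shows that (2) fails at $\eta=0$ for every $C$, both for Rademacher and for Gaussian averages. In the Rademacher case the failure is as large as the dimension permits. The constructions also give the lower bounds in our main result. Let $C(\eta)$ be the best constant in (2) for contractions monotone on half-lines. Let $C^g(\eta)$ be the best constant for Gaussian averages and arbitrary contractions. Then

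$$K^{-1}\log\frac2\eta\le C(\eta),\ C^g(\eta)\le K\log\frac2\eta,\qquad0<\eta\le1.\tag{3}$$

The upper bounds are proved in Sections 3 and 4. In both settings they follow from

$$\Pr\{R_\varphi>u+\delta\}\le KE\log\Big(1+\frac{(R-u)^+}{\delta}\Big),\qquad\delta>0.\tag{4}$$

Convex comparison gives (4) with $x$ in place of $\log(1+x)$, and the examples show that no function of slower growth than the logarithm can be used. The Gaussian form of (4) needs only domination of variances and increments, so it is a substitute for Slepian's lemma when the variances differ. One case is left open. For Rademacher averages and *arbitrary* contractions, we only know that the best constant in (2) lies between $K^{-1}\log(2/\eta)$ and $K/\eta$.

Section 5 can be read separately. Theorem 14 of [8] approximates a class in $L_1$, at scale $n^{-1/2}$, by a pregaussian subclass controlled by a sample of size $l=n^4$. Its authors conjectured a similar result for $l=n$. We prove that, for $n\le l\le n^2$, the best constant in that statement has order $(n^2/l)^{1/4}$. The statement is therefore false for $l=n$, and the right sample size is $n^2$. The upper bound here is deduced from the decomposition theorem of Bednorz and Martynek [1].

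## 2. Lower bounds.

All the examples use multiples of a single vector, shifted so that they exceed the level $u$ on the same event. The contractions act differently at different scales and pull these events apart.

**THEOREM 1.** *Let $n\ge1$. Each of the following holds for some finite class of positive functions on $\{0,\dots,n\}$.*

(i) *For some contractions $\varphi_i$ and some $u>0$,*

$$\Pr\{R>u\}=2^{-n},\qquad\Pr\{R_\varphi>u\}=1.$$

(ii) *For some nondecreasing contractions $\varphi_i$ and $u=n2^n$,*

$$R\le u+2^{n+1},\qquad\Pr\{R>u\}=2^{-n},\qquad\Pr\{R_\varphi\ge u+1\}\ge n2^{-n}.$$

PROOF. Given $0<s_1<\dots<s_N$, let $u=ns_N$ and let $\mathscr F$ consist of the functions

$$f_j(0)=u-(n-2)s_j,\qquad f_j(1)=\dots=f_j(n)=s_j,\qquad j\le N.$$

The values of $f_j$ are at least $s_j$ and add up to $u+2s_j$. Hence $R=u+2s_N$ when all $n+1$ signs agree, and $R\le u$ otherwise. In particular, $\Pr\{R>u\}=2^{-n}$.

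Let $\varphi_0$ be the identity. The vector $y=(\varepsilon_0\varepsilon_i)_{1\le i\le n}$ is uniform on $\{-1,1\}^n$, and

$$R_\varphi\ge u+\max_{j\le N}\Delta_j(y),\qquad\Delta_j(y)=\sum_{i=1}^ny_i\varphi_i(s_j)-(n-2)s_j.\tag{5}$$

For (i), take $N=2^n$ and list the sign vectors as $y^1,\dots,y^N$. Put $s_0=0$ and $s_j=(n+1)^j$ for $j\ge1$. Let $\varphi_i$ have slope $y_i^j$ on $[s_{j-1},s_j]$ and slope $0$ outside $[0,s_N]$. Then $y_i^j\varphi_i(s_j)\ge s_j-2s_{j-1}$, so that

$$\Delta_j(y^j)\ge2s_j-2ns_{j-1}>0.$$

By (5), $R_\varphi>u$ everywhere.

For (ii), take $N=n$ and $s_j=2^j$. Let $\varphi_i$ have slope $0$ on $[2^{i-1},2^i]$ and slope $1$ elsewhere. Thus $\varphi_i(2^j)=2^j-2^{i-1}I_{\{i\le j\}}$. If $y_j$ is the only negative coordinate of $y$, then

$$\Delta_j(y)=2^{j-1}-\sum_{1\le i<j}2^{i-1}=1.$$

There are $n$ such vectors, and (5) applies again. □

With $n+1$ signs, $2^{-n}$ is the least positive value of $\Pr\{R>u\}$, so (i) is extremal. Taking $\Phi=I_{(u,\infty)}$ shows that convexity cannot be dropped from Proposition 4 of [8], whatever constant is put in front of the expectation. Assuming that the class is convex and symmetric does not help, because passing to the absolutely convex hull preserves $R$ and can only increase $R_\varphi$.

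Although $|t|$ satisfies (1), its translates

$$\varphi_i(t)=|t-2^i|-2^i\tag{6}$$

already produce the loss in (ii). Indeed, with $s_j=2^j$ they give $\Delta_j(y)=4$ when $y_i=1$ for $i<j$ and $y_i=-1$ for $i\ge j$. We use the same maps in the Gaussian case.

**THEOREM 2.** *Let $n\ge9$ and $u=n2^n$. There are a finite class and contractions such that*

$$\Pr\{R_\varphi^g\ge u+1\}\ge K^{-1}n\Pr\{R^g>u\}>0.$$

PROOF. For $j\le n$, let $v_j=(2^{-j}\varphi_i(2^j))_{i\le n}$, with $\varphi_i$ as in (6). The $i$th coordinate of $v_j$ is $1-2^{i+1-j}$ for $i<j$, and $-1$ for $i\ge j$. All coordinates lie in $[-1,1]$, and $|v_j(i)+v_k(i)|\le1$ for $j\le i<k$. In the Euclidean norm, therefore,

$$|v_j|^2\ge n-4,\qquad\Big|\frac{v_j+v_k}2\Big|^2\le n-\frac34|j-k|.$$

Let $Q(x)=\Pr\{g_1>x\}$, $p=Q(\sqrt n)$, $g=(g_1,\dots,g_n)$ and $A_j=\{\langle v_j,g\rangle>n+1\}$. Recall that, on $(0,\infty)$, $e^{x^2/2}Q(x)$ decreases and $xe^{x^2/2}Q(x)$ increases. Since $(n+1)^2\le(n-4)(n+11)$, and $n^2/(n-x)\ge n+x$ for $0\le x<n$, we get

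$$\Pr(A_j)\ge Q(\sqrt{n+11})\ge p/K,$$

$$\Pr(A_j\cap A_k)\le Q\Big(\sqrt{n+\tfrac34|j-k|}\Big)\le pe^{-3|j-k|/8}.$$

By the Cauchy–Schwarz inequality,

$$\Pr\Big(\bigcup_jA_j\Big)\ge\frac{(\sum_j\Pr(A_j))^2}{\sum_{j,k}\Pr(A_j\cap A_k)}\ge\frac{np}K.\tag{7}$$

It remains to produce the shifts from centered variables, a device in the spirit of Vitale [14]. For $j\le n$ and $\sigma\in\{-1,1\}^m$, define a function on $\{1,\dots,n+m\}$ by

$$f_{j,\sigma}(i)=2^j\quad(i\le n),\qquad f_{j,\sigma}(n+k)=\sigma_k\sqrt{\frac\pi2}\,\frac{u-n2^j}m\quad(k\le m).$$

Use (6) on the first $n$ coordinates and the identity on the others. With $L_m=\sqrt{\pi/2}\,m^{-1}\sum_{k\le m}|g_{n+k}|$ and $V=g_1+\dots+g_n$,

$$R^g=\max_j\big(2^j|V|+(u-n2^j)L_m\big),\qquad R^g_\varphi=\max_j\big(2^j|\langle v_j,g\rangle|+(u-n2^j)L_m\big).$$

As $m\to\infty$, $L_m\to1$ almost surely. Hence $\Pr\{R^g>u\}\to\Pr\{|V|>n\}=2p$, while the limit of $R_\varphi^g$ exceeds $u+2$ on $\bigcup_jA_j$. By (7), any large $m$ will do. □

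Thus the comparison conjectured in [4] fails even up to a constant factor.

## 3. A logarithmic comparison theorem for Rademacher averages.

We prove (4) in a one-sided form that allows arbitrary shifts. Let $\mathscr F$ be a finite class on $\{1,\dots,n\}$ and let $b:\mathscr F\to\mathbb R$. On $\mathscr E=\{-1,1\}^n$, with the uniform probability, set

$$Z(x)=\max_f\Big(b(f)+\sum_ix_if(i)\Big),\qquad Z_\varphi(x)=\max_f\Big(b(f)+\sum_ix_i\varphi_i(f(i))\Big).$$

**THEOREM 3.** *Let the contractions $\varphi_i$ be monotone on half-lines. For all $u\in\mathbb R$ and $\delta>0$,*

$$\Pr\{Z_\varphi>u+\delta\}\le KE\log\Big(1+\frac{(Z-u)^+}\delta\Big).$$

*One may take $K=32e^4/\log2$.*

For the absolute value, [8] uses a bijection of $\mathscr E$. Theorem 1(ii) shows that in general no map of bounded multiplicity sends $\{Z_\varphi>u\}$ into $\{Z>u\}$. We use instead one weighted matching for each scale, and show that every point is well served on a whole octave of scales.

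PROOF OF THEOREM 3. We first reduce to strictly increasing contractions. The map $\rho_i(t)=\operatorname{sign}(t)|\varphi_i(t)|$ is a nondecreasing contraction, and $\varphi_i$ is one of $\pm\rho_i$, $\pm|\rho_i|$. The outer sign does not affect the law of $Z_\varphi$.

The absolute value is removed by the following form of Proposition 1 of [8]. If $\varphi_i=|\rho_i|$ and the other coordinates of $x$ are fixed, then $Z_\varphi=\max_f(c(f)+x_i|\rho_i(f(i))|)$ for some numbers $c(f)$. For $x_i=1$ this is the larger of the two numbers $\max_f(c(f)\pm\rho_i(f(i)))$. For $x_i=-1$ it is at most the smaller one. Replacing $\varphi_i$ by $\rho_i$ can therefore only increase the tail of $Z_\varphi$.

Finally, replace $\rho_i(t)$ by $(1-\kappa)\rho_i(t)+\kappa t$. Since $\mathscr E$ and $\mathscr F$ are finite, no point leaves $\{Z_\varphi>u+\delta\}$ when $\kappa>0$ is small.

Assume then that each $\varphi_i$ is strictly increasing. For $y\in\mathscr E$, choose $f_y$ attaining $Z_\varphi(y)$, and put

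$$w_i(y)=f_y(i)-\varphi_i(f_y(i)).$$

For $y\ne y'$, adding the inequalities that express the optimality of $f_y$ and $f_{y'}$ gives

$$\sum_{i:\,y_i\ne y_i'}y_i\big(\varphi_i(f_y(i))-\varphi_i(f_{y'}(i))\big)\ge0.$$

One of the terms is nonnegative. As $\varphi_i$ is strictly increasing and $t-\varphi_i(t)$ is nondecreasing, we obtain

$$y_i\ne y_i'\quad\text{and}\quad y_i\big(w_i(y)-w_i(y')\big)\ge0\qquad\text{for some }i.\tag{8}$$

Conditions of this type are familiar from unique sink orientations of the cube [11].

Let $\tau_1,\dots,\tau_n$ be independent exponential variables of mean $1$. For $s>0$ and $x,y\in\mathscr E$, let $k_s(y,x)$ be the probability of the event

$$\{i:\tau_i<sx_iw_i(y)\}=\{i:x_i\ne y_i\}.\tag{9}$$

Write $k_s(y,A)=\sum_{x\in A}k_s(y,x)$.

**LEMMA 4.** *For all $s>0$ and $x\in\mathscr E$, $\sum_yk_s(y,x)\le1$.*

PROOF. Suppose that (9) holds for both $y$ and $y'\ne y$, and let $y_i\ne y_i'$. If $y_i=x_i$, then

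$$sx_iw_i(y)\le\tau_i<sx_iw_i(y').$$

If $y_i'=x_i$, the same holds with $y$ and $y'$ exchanged. In both cases $y_i(w_i(y)-w_i(y'))<0$. This contradicts (8), so the events (9) are disjoint as $y$ varies. □

**LEMMA 5.** *For every $y\in\mathscr E$,*

$$\int_0^\infty k_s\big(y,\{x:\delta+\langle x,w(y)\rangle\ge1/s\}\big)\,e^{-s\delta}\,\frac{ds}s\ge\frac{\log2}{32e^4}.$$

PROOF. Put $a_i=|w_i(y)|$ and $J=\{i:y_iw_i(y)<0\}$. The measure $k_s(y,\cdot)$ is a product. For $i\notin J$, its $i$th factor gives mass $e^{-sa_i}$ to $y_i$ and none to $-y_i$. For $i\in J$, it gives mass $1$ to $y_i$ and mass $1-e^{-sa_i}$ to $-y_i$. The total mass is

$$m(s)=\prod_{i\notin J}e^{-sa_i}\prod_{i\in J}(2-e^{-sa_i}).$$

Under the probability $\nu_s=k_s(y,\cdot)/m(s)$, the signs $y_i$, $i\in J$, are reversed independently with probabilities $q(sa_i)$, where

$$q(z)=\frac{1-e^{-z}}{2-e^{-z}}.$$

This function increases from $0$ to $1/2$. It is concave, since $q'(z)=e^{-z}/(2-e^{-z})^2$ decreases. The mean of $\Gamma(x)=\delta+\langle x,w(y)\rangle$ under $\nu_s$ is

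$$h(s)=\delta+\sum_{i\notin J}a_i+\sum_{i\in J}a_i\big(2q(sa_i)-1\big).$$

Thus $h$ is continuous, nondecreasing and concave, with limit at least $\delta$ at infinity. Differentiation gives $(\log m)'=\delta-h$. Since $m(0)=1$,

$$e^{-s\delta}m(s)=\exp\Big(-\int_0^sh(r)\,dr\Big).$$

Choose $s_0>0$ with $s_0h(s_0)=2$. For $s_0\le s\le2s_0$, concavity yields $\int_0^sh\le sh(s/2)\le sh(s_0)\le4$. Therefore

$$e^{-s\delta}m(s)\ge e^{-4}\quad\text{and}\quad sh(s)\ge2,\qquad s_0\le s\le2s_0.\tag{10}$$

We claim that $W=s(\Gamma-h(s))$ satisfies $\nu_s\{W\ge-1\}\ge1/32$. With $z_i=sa_i$, it is a sum of independent centered variables $W_i$, $i\in J$, such that

$$|W_i|\le2z_i,\qquad EW_i^2=4z_i^2q(z_i)(1-q(z_i)).$$

Let $\sigma^2=EW^2$. If $\sigma\le1$, Cantelli's inequality gives $\nu_s\{W\ge-1\}\ge1/2$.

Suppose that $\sigma>1$. Since $q(z)(1-q(z))\ge1/5$ for $z\ge1$, we have $4z_i^2\le\max(4,5EW_i^2)\le5\sigma^2$ for all $i\in J$. Hence

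$$EW^4\le3\sigma^4+\sum_iEW_i^4\le8\sigma^4.$$

Hölder's inequality gives $(E|W|)^2\ge\sigma^6/EW^4\ge\sigma^2/8$. As $EW^+=E|W|/2$,

$$\sigma^2/32\le(EW^+)^2\le\sigma^2\nu_s\{W>0\},$$

which proves the claim.

By (10) and the claim, $e^{-s\delta}k_s(y,\{\Gamma\ge1/s\})\ge e^{-4}/32$ on $[s_0,2s_0]$. Integrating over this interval proves the lemma. □

We return to the theorem. Let $B=\{Z_\varphi>u+\delta\}$, let $y\in B$, and suppose that $k_s(y,x)>0$. Wherever $x_i\ne y_i$ we have $x_iw_i(y)>0$, hence $x_if_y(i)>0$, hence $x_i\varphi_i(f_y(i))>0$. Consequently,

$$Z(x)\ge b(f_y)+\sum_ix_i\varphi_i(f_y(i))+\langle x,w(y)\rangle\ge Z_\varphi(y)+\langle x,w(y)\rangle,$$

so that $Z(x)-u>\delta+\langle x,w(y)\rangle$. Sum Lemma 5 over $y\in B$ and apply Lemma 4. Using $e^{-s\delta}\le(1+s\delta)^{-1}$, we find

$$\frac{\log2}{32e^4}\operatorname{Card}B\le\sum_{x:\,Z(x)>u}\int_{1/(Z(x)-u)}^\infty\frac{ds}{s(1+s\delta)}=\sum_x\log\Big(1+\frac{(Z(x)-u)^+}\delta\Big).$$

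Dividing by $2^n$ completes the proof of Theorem 3. □

## 4. Gaussian processes and the order of the constants.

In the Gaussian case, neither monotonicity nor a coordinate structure is needed.

**THEOREM 6.** *Let $(G_t)_{t\in T}$ and $(H_t)_{t\in T}$ be Gaussian vectors on a finite set $T$, with the same means. Assume that, for all $s,t\in T$,*

$$\operatorname{Var}H_t\le\operatorname{Var}G_t,\qquad\operatorname{Var}(H_s-H_t)\le\operatorname{Var}(G_s-G_t).$$

*Then, for all $u\in\mathbb R$ and $\delta>0$,*

$$\Pr\{\max_tH_t>u+\delta\}\le KE\log\Big(1+\frac{(\max_tG_t-u)^+}\delta\Big).$$

PROOF. Put $a_t=\operatorname{Var}G_t-\operatorname{Var}H_t$. The main step shows that only a constant is lost when the $a_t$ have the same order of magnitude.

**LEMMA 7.** *Let $\lambda>0$ and $v\in\mathbb R$. If $a_t\le4\lambda^2$ for all $t$, then*

$$\Pr\{\max_tH_t\ge v\}\le K\Pr\{\max_tG_t>v-\lambda\}.$$

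*If moreover $a_t\ge\lambda^2$ for all $t$, then $v-\lambda$ can be replaced by $v+\lambda$.*

PROOF. We interpolate as in Chatterjee's proof of the Sudakov–Fernique inequality [3]. The test function is a moving barrier, of the kind used for parabolic equations.

We may assume that $\lambda=1$ and $v=0$. Let $c=0$ in the first case and $c=2$ in the second, so that $c/2\le a_t\le4$. Fix a nondecreasing $C^2$ function $\theta$ equal to $(x^+)^3$ for $x\le1/2$ and to $1$ for $x\ge1$. There is a numerical constant $L>0$ such that

$$\tfrac12a\theta''-c\theta'\ge-L\theta\qquad\text{whenever }c/2\le a\le4.\tag{11}$$

Indeed, the left side vanishes for $x\le0$ and equals $3x(a-cx)\ge0$ on $[0,1/2]$. For $x\ge1/2$ it is bounded, while $\theta\ge1/8$.

Take $G$ and $H$ independent, with common mean $\mu$. For $\beta>0$ and $0\le r\le1$, let

$$F(x)=\beta^{-1}\log\sum_te^{\beta x_t},\qquad U(r)=\mu+\sqrt r\,(G-\mu)+\sqrt{1-r}\,(H-\mu),$$

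$$\Theta(r)=E\,\theta\big(F(U(r))+1-cr\big).$$

The numbers $p_t=\partial_tF$ are positive with sum $1$, and $\partial_s\partial_tF=\beta(p_tI_{\{s=t\}}-p_sp_t)$. The difference of the two covariance matrices has entries $(a_s+a_t-e_{st})/2$, where

$$e_{st}=\operatorname{Var}(G_s-G_t)-\operatorname{Var}(H_s-H_t)\ge0.$$

Write $\bar a=\sum_tp_ta_t$ and $\bar e=\sum_{s,t}p_sp_te_{st}$, evaluated at $U(r)$. Gaussian integration by parts gives, for $0<r<1$,

$$\Theta'(r)=E\Big[\tfrac12\bar a\theta''-c\theta'+\tfrac14\bar e\,(\beta\theta'-\theta'')\Big].$$

Since $\theta'\ge0$, the function $\theta''$ vanishes wherever $\theta'$ does. Dini's theorem on $[0,1]$ then shows that $\omega(\beta)=\sup_x(\theta''(x)-\beta\theta'(x))^+$ tends to $0$ as $\beta\to\infty$. By (11),

$$\Theta'\ge-L\Theta-\omega(\beta)\max_{s,t}e_{st}.$$

Integrating from $0$ to $1$ and letting $\beta\to\infty$, we obtain

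$$E\theta(\max_tH_t+1)\le e^LE\theta(\max_tG_t+1-c).$$

As $I_{[1,\infty)}\le\theta\le I_{(0,\infty)}$, the lemma follows. □

Now set $\lambda_j=2^{j-1}\delta$ for $j\ge0$, and partition $T$ into

$$T_0=\{t:a_t\le4\lambda_0^2\},\qquad T_j=\{t:\lambda_j^2<a_t\le4\lambda_j^2\},\quad j\ge1.$$

Apply Lemma 7 on each nonempty $T_j$ with $v=u+\delta$, using its first part for $j=0$ and its second part for $j\ge1$. This gives

$$\Pr\{\max_tH_t>u+\delta\}\le K\sum_{j\ge0}\Pr\{\max_tG_t-u>\lambda_j\}.$$

For $z>0$, the number of $j\ge0$ with $\lambda_j<z$ is at most $(\log_2(4z/\delta))^+\le2\log_2(1+z/\delta)$. Theorem 6 is proved. □

We can now put the upper and lower bounds together.

**COROLLARY 8.** *Let $(Y,Y')$ be either $(R,R_\varphi)$, with contractions monotone on half-lines, or $(\max_t|G_t|,\max_t|H_t|)$, with $G$ and $H$ centered and as in Theorem 6. For $u,\delta>0$, $0<\eta\le1$ and $0<p\le1/2$:*

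(i) $\Pr\{Y'>u+\delta\}\le KE\log(1+(Y-u)^+/\delta)$;

(ii) $\Pr\{Y'>(1+\eta)u\}\le K\log(2/\eta)\Pr\{Y>u\}$;

(iii) $E((Y'-u)^+)^p\le(K/p)E((Y-u)^+)^p$.

*Moreover, (3) holds. In the Rademacher case, the logarithmic growth in* (i) *and the order $1/p$ in* (iii) *are also optimal.*

PROOF. Part (i) follows from Theorems 3 and 6 by symmetry, at the cost of a factor $2$.

For (ii), we use the classical inequality

$$\Pr\{Y>3v\}\le4\Pr\{Y>v\}^2,\qquad v>0,$$

due to Kahane [7] for Rademacher sums and to Fernique [5] for Gaussian vectors. We may assume that $\pi_0=\Pr\{Y>u\}\le1/8$, since (ii) is otherwise trivial. Then $\Pr\{Y>3^ku\}\le2^{-k}\pi_0$ for $k\ge0$, and

$$E\log\Big(1+\frac{(Y-u)^+}{\eta u}\Big)\le E\Big(I_{\{Y>u\}}\log\frac Y{\eta u}\Big)\le\pi_0\Big(\log\frac1\eta+2\log3\Big).$$

For (iii), integrate (i) against $p\delta^{p-1}d\delta$, using

$$\int_0^\infty p\delta^{p-1}\log(1+z/\delta)\,d\delta=\frac{\pi}{\sin\pi p}\,z^p.$$

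The vectors $G_f=\sum_ig_if(i)$ and $H_f=\sum_ig_i\varphi_i(f(i))$ satisfy the hypotheses of Theorem 6 for arbitrary contractions. Thus (ii) gives both upper bounds in (3).

If $\eta\le4^{-n}$ and $u=n2^n$, then $(1+\eta)u<u+1$. Theorems 1(ii) and 2 yield $C(\eta)\ge n$ and, for $n\ge9$, $C^g(\eta)\ge n/K$. Both constants are also at least $1$, as is seen by taking identity maps and letting $u\to0$. This proves (3).

Finally, suppose that the Rademacher case of (i) holds with $K\log(1+x)$ replaced by a nondecreasing function $\Psi(x)$ with $\Psi(0)=0$. Theorem 1(ii) with $\delta=1/2$ gives $\Psi(2^{n+2})\ge n$ for all $n$. With $n=\lfloor1/p\rfloor$, the same example makes the ratio of the expectations in (iii) at least $n2^{-(n+1)p}\ge1/(6p)$. □

## 5. The sample size in the pregaussian approximation.

Let $(X_i)$ be independent with law $P$, and independent of $(\varepsilon_i)$ and $(g_i)$. Denote by $W_p$ the unit ball of $L_p(P)$ and by $d_2$ the $L_2$ distance. Fix $n\ge1$, and let $d$ be the distance whose unit ball is $n^{-1/2}W_1+W_2$. For a metric space $(T,\rho)$, set

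$$\gamma(T,\rho)=\inf_m\sup_{t\in T}\int_0^\infty\Big(\log\frac1{m(B_\rho(t,r))}\Big)^{1/2}dr,$$

where $m$ runs over the probability measures on $T$. Up to numerical factors, $\gamma$ agrees with the ultrametric functional $\alpha$ used in [8] and with the functional $\gamma_2$. It grows by at most a numerical factor on passing to a subset or to a 1-Lipschitz image. See [12, 13] for these facts.

For a countable class $\mathscr F$, totally bounded in $L_2(P)$ with diameter $D$, put

$$M=\max\Big(D,\ E\Big\|l^{-1/2}\sum_{i\le l}g_if(X_i)\Big\|_{\mathscr F}\Big).$$

Let $A(n,l)$ be the infimum of the numbers $A$ such that, for every $P$, every such class with $0<M<\infty$ contains a finite subclass $\mathscr G$ with

$$\gamma(\mathscr G,d)\le AM,\qquad\mathscr F\subset AMn^{-1/2}W_1+\mathscr G.\tag{12}$$

Theorem 14 of [8] says that $A(n,n^4)\le K$.

**THEOREM 9.** *For all integers $l\ge n\ge1$,*

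$$\frac18\Big(\frac{n^2}l\Big)^{1/4}\le A(n,l)\le K\max\Big(1,\Big(\frac{n^2}l\Big)^{1/4}\Big).$$

*In particular, $A(n,n)$ has order $n^{1/4}$. For $l_n\ge n$, the sequence $A(n,l_n)$ is bounded if and only if $\inf_nl_n/n^2>0$.*

PROOF. We begin with the lower bound. Let $k=\lceil\sqrt l\,\rceil$. Take a probability space carrying an event $B$ of probability $1/n$ and random signs $r_1,\dots,r_{2^k}$, all independent. Let $\mathscr F$ consist of the functions

$$f_j=\big(k^{-1/2}+nl^{-1/2}I_B\big)r_j,\qquad j\le2^k.$$

The first summand will force $\mathscr G=\mathscr F$, and the second will make $\mathscr F$ large for $d$.

Each variable $l^{-1/2}\sum_{i\le l}g_ir_j(X_i)$ is standard normal. Bounding the contribution of $I_B$ by absolute values, we get

$$E\Big\|l^{-1/2}\sum_{i\le l}g_if(X_i)\Big\|_{\mathscr F}\le\Big(\frac{2\log2^{k+1}}k\Big)^{1/2}+1\le3.$$

Also $D\le\sqrt2(k^{-1/2}+\sqrt{n/l})\le3$, so $M\le3$. For $i\ne j$,

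$$\|f_i-f_j\|_1\ge k^{-1/2},\qquad E(|f_i-f_j|I_B)=l^{-1/2}.$$

Every $h\in n^{-1/2}W_1+W_2$ satisfies $E(|h|I_B)\le2n^{-1/2}$. Hence $d(f_i,f_j)\ge\frac12\sqrt{n/l}$.

Suppose that (12) holds. If $\mathscr G\ne\mathscr F$, its second condition gives $3A\ge\sqrt{n/k}$. If $\mathscr G=\mathscr F$, any probability on $\mathscr G$ gives mass at most $2^{-k}$ to some point, so

$$3A\ge\gamma(\mathscr F,d)\ge\tfrac12\sqrt{n/l}\,\sqrt{k\log2}.$$

Since $\sqrt l\le k\le2\sqrt l$, both cases yield $A\ge\frac18(n^2/l)^{1/4}$.

For the upper bound, we use the following part of the decomposition theorem for empirical processes ([1]; see also [13], Section 6.8). If $\mathscr H$ is a countable class of centered square integrable functions and $S=E\|\sum_{i\le l}h(X_i)\|_{\mathscr H}$, then $\mathscr H\subset\mathscr H_1+\mathscr H_2$ with

$$\gamma(\mathscr H_1,d_2)\le KS/\sqrt l,\qquad E\Big\|\sum_{i\le l}|h(X_i)|\Big\|_{\mathscr H_2}\le KS.$$

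In particular, $\|h\|_1\le KS/l$ for $h\in\mathscr H_2$.

Apply this to the functions $(x,\varepsilon)\mapsto\varepsilon f(x)$, $f\in\mathscr F$, for which $S\le\sqrt{\pi l/2}\,M$. The map $h\mapsto\frac12(h(\cdot,1)-h(\cdot,-1))$ sends $\varepsilon f$ to $f$ and increases neither the $L_1$ nor the $L_2$ norm. We thus obtain decompositions $f=f'+f''$ and a numerical constant $K_0$ with

$$\gamma(\{f':f\in\mathscr F\},d_2)\le K_0M,\qquad\|f''\|_1\le K_0M/\sqrt l.\tag{13}$$

Put $\kappa=\max(1,(n^2/l)^{1/4})$. Let $\mathscr G$ be a maximal subset of $\mathscr F$ whose mutual $L_1$ distances exceed $3K_0\kappa M/\sqrt n$. It is finite, say with $N$ elements, and it satisfies the second condition of (12) with $A=3K_0\kappa$. Since $l\ge n$, distinct $f,g\in\mathscr G$ satisfy

$$\|f'-g'\|_2\ge\|f'-g'\|_1>K_0\kappa M/\sqrt n.$$

The $d_2$-balls of half this radius around the $f'$, $f\in\mathscr G$, are disjoint. Under any probability one of them has mass at most $1/N$, so (13) gives

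$$\sqrt{\log N}\le2\sqrt n/\kappa.$$

By (13) again,

$$d(f,g)\le\max(\|f'-g'\|_2,r_0),\qquad r_0=2K_0M\sqrt{n/l}.$$

Choose a probability on $\mathscr G$ whose majorizing integral for the distance $\|f'-g'\|_2$ is at most $KM$, and average it with the uniform probability. Use the uniform part for radii below $r_0$ and the other part for larger radii. As the $d$-diameter of $\mathscr G$ is at most $M$, averaging costs at most $M\sqrt{\log2}$. We conclude that

$$\gamma(\mathscr G,d)\le KM+r_0\sqrt{\log N}\le KM\Big(1+\frac n{\kappa\sqrt l}\Big)\le K\kappa M.\qquad\square$$

If $\mathscr G$ is allowed to lie outside $\mathscr F$, then (13) shows that $l=n$ is enough. The larger sample size is therefore due to the inclusion $\mathscr G\subset\mathscr F$, which is part of the statement in [8].
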